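# Private Federated Optimization Without Notice: The Exact Price of Random Participation via Partial Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with an untrusted server, a machine can cancel its previous privacy noise the next time it participates. But it does not know whether there will be a next time. We ask how much noise it should cancel and what this uncertainty costs, and we answer both questions exactly in high dimension. For mean estimation in the privacy-dominated regime, every interactive private protocol is asymptotically matched, on all participation schedules at once, by a scheme that stores one vector per machine and cancels a fraction of its last noise. Under a monotonicity condition, the best fraction is the machine's probability of returning, after an initial silent period. Not knowing the schedule multiplies the squared privacy error by at most 4, and this is tight. For long memoryless sessions the factor tends to $e$. We deduce the minimax excess loss of smooth, strongly convex optimization under partial participation, including its leading constant.

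## 1 Introduction

Federated Learning (FL) trains a model on data held by many separate machines. When the coordinating server is *untrusted*, everything a machine sends must satisfy Differential Privacy (DP). Participation is usually *partial* as well: machines are sampled at random, and they leave without warning.

Reshef & Levy (2025) address this setting with noise cancellation. Each time a machine participates, it uses one new sample, adds fresh Gaussian noise to its message, and subtracts the noise it added last time. With $M$ machines, $n$ samples, $T$ rounds, dimension $d$ and privacy level $\rho$, their privacy error for smooth convex losses is $O(\sqrt{Md\log T}/(\rho n))$. The logarithm comes from a noise schedule that must cover every possible number of participations.

Behind this schedule is a real conflict. Releasing $K$ samples together is $K$ times more informative than releasing them separately, so a machine would like to wait. Yet whatever it has not released by its last round is lost. This raises a question: *how much noise should a machine cancel when it may never return, and can any other protocol do better?*

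Concretely, let a machine choose at its $j$-th participation a number $R_j\in[0,R_{j-1}+1]$, with $R_0=0$. If it participates $K$ times, define its *yield* as
$$V=\sum_{j=1}^K\big((R_{j-1}+1)^2-R_j^2\big).$$
Let $v$ be the largest achievable value of $\mathbb EV$. We show that this scalar control problem governs the statistical one.

- **Optimality.** Every choice of $(R_j)$ defines a partial-cancellation mechanism whose noise variance is proportional to $1/V$. Conversely, every private protocol, however nonlinear or interactive, induces a choice that is asymptotically as good when privacy noise dominates (Theorem 5.2, Corollary 5.3).
- **The best rule.** Let $h_j$ be the probability that the current participation is the last. Under a monotonicity condition, the optimal choice is $R_j=\min\{j,1/h_j-1\}$ (Theorem 5.4).
- **The price.** A schedule announced in advance gives $v=\mathbb EK^2$. The rule $R_j=j/2$ needs no knowledge of the schedule and gives $V\ge K^2/4$. The constant 4 cannot be improved (Corollary 5.5).
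- **Optimization.** For smooth $G$-Lipschitz losses with a $\lambda$-strongly convex regularizer, under the sampling model of Reshef & Levy, the minimax excess loss in high dimension is
$$(1+o(1))\,\frac{G^2}{2\lambda}\Big(\frac1n+\frac{d}{\rho^2Mv}\Big).$$
It is attained on heterogeneous data, in one pass, with at most two gradients per sample (Theorem 5.6).

**Related Work.** Rates for FL with an untrusted server are known up to constant or logarithmic factors (Lowy & Razaviyayn, 2023; Gao et al., 2024; Reshef & Levy, 2024, 2025). Cai et al. (2024) and Auddy et al. (2026) derive federated lower bounds from the van Trees inequality, as we do. Those bounds depend on how many samples each machine has. They do not capture when the samples arrive or what the machine knows about its future.

Correlated noise is widely used in private training (Kairouz et al., 2021; Denisov et al., 2022; Koloskova et al., 2023). Cancelling a constant fraction of the previous noise appears in Choquette-Choo et al. (2024), and Kalinin et al. (2026a) study that fraction as a hyperparameter. Kalinin et al. (2026b) design factorizations for running means, and Biccari & Song (2026) allocate a privacy budget across iterations. Withholding samples in doubling blocks is also a known device (e.g., George et al., 2024). These works design or optimize particular families of mechanisms. Our contributions are the exact optimum under random participation and a converse that covers all protocols.

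Our optimizer anchors gradients as in SVRG (Johnson & Zhang, 2013). Frostig et al. (2015) used this idea to obtain sharp one-pass constants without privacy.

## 2 Preliminaries

### 2.1 Federated Learning

Machine $i\in[M]$ has a data distribution $\mathcal D_i$ and an objective $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z)$. With $f=\frac1M\sum_if_i$, the goal is to minimize
$$F(x)=f(x)+\tfrac\lambda2\|x\|^2,\qquad x\in\mathbb R^d.$$
The excess loss of an output $x_{\rm out}$ is $\mathbb EF(x_{\rm out})-\min F$.

**Assumptions.** Each $f_i(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth. We write $\kappa=1+L/\lambda$.

*Mean estimation* is the case $f_i(x;z)=-G\langle z,x\rangle$ with $\|z\|\le1$. If $\mu$ is the average of the machines' means and $\hat\mu=\lambda x/G$, then
$$F(x)-\min F=\tfrac{G^2}{2\lambda}\|\hat\mu-\mu\|^2.\tag{1}$$

**Schedules.** A schedule $\omega=(\omega_1,\omega_2,\dots)$ is a finite sequence of public signals from a countable set. It is independent of the data and of the protocol's coins. The signal $\omega_t$ is revealed at the start of round $t$. It names the participating set $\mathcal M_t$ and may carry further information. Each participant draws one new sample. Machine $i$ participates $K_i$ times in total.

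Most of our results hold for arbitrary schedules. For optimization we use two models.

- **Uniform sampling (U).** There are $T$ rounds, with $T$ known. The $\mathcal M_t$ are independent uniform subsets of size $m$, and $p=m/M$.
- **Departures (D).** The machines come one after another. Each stays for $K_i\ge1$ rounds, where the $K_i$ are i.i.d. from a fixed known law with a finite fourth moment. Here the machines are drawn i.i.d. from an unknown population, and $f$ is the population average of $f_i$.

Each model also has an *announced* version, in which $\omega_1$ reveals the whole schedule. We write $k=\mathbb EK_i$ and $n=Mk$.

**Protocols.** In round $t$, the server and the machines of $\mathcal M_t$ exchange finitely many messages. A message is any function of $\omega_1,\dots,\omega_t$, the earlier messages, the sender's coins, and the samples that the sender has drawn so far. Different parties have independent coins. The transcript $\Pi$ consists of all messages and the server's coins. The output is a function of $(\omega,\Pi)$.

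### 2.2 Differential Privacy

**Definition 2.1** (zCDP; Bun & Steinke, 2016). A protocol is *$\rho$-private* if, for every schedule and all neighboring datasets $\mathcal S,\mathcal S'$, the Rényi divergences satisfy
$$\mathbb D_\alpha\big(\Pi(\mathcal S)\,\|\,\Pi(\mathcal S')\big)\le\alpha\rho^2/2\qquad\text{for all }\alpha>1.$$

Exact constants depend on the meaning of "neighboring". As is usual for correlated noise, we let one dataset be obtained from the other by replacing one sample with the zero loss. We write
$$\Gamma=d/\rho^2.$$
Reshef & Levy allow arbitrary replacement. Under that convention our upper bounds hold with $\Gamma=4d/\rho^2$, and they are sharp as $\rho\to0$ (Appendix D).

## 3 The Noise-Cancellation Technique

We first describe the mechanism of Reshef & Levy (2025) separately from their optimizer. A machine computes vectors $g_1,g_2,\dots$ of norm at most $B$, one per participation. It sends $g_j+y_j-y_{j-1}$, where $y_0=0$ and the other $y_j$ are independent Gaussians. In our normalization, $y_j$ has variance $j(1+\log T)B^2/\rho^2$ per coordinate.

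The server can sum the first $j$ messages and divide by $j$. This gives the running average with noise variance $B^2/(\rho^2a_j^2)$, where $a_j^2=j/(1+\log T)$. If the $g_j$ share a mean, the least noisy unbiased combination of $K$ such averages has noise variance $B^2/(\rho^2V)$, where
$$V=\sum_{j\le K}a_j^2=\frac{K(K+1)}{2(1+\log T)}.$$

## 4 Our Approach

### 4.1 The Challenge of an Unknown Last Round

**Alternative 1.** Release every vector immediately, with independent noise. This gives only $V=K$.

**Alternative 2.** Release one average in the last round. This gives $V=K^2$, but the machine must recognize its last round.

**Alternative 3.** Release averages of consecutive blocks of sizes $1,2,4,\dots$. This needs no notice, but just before a block is completed it gives $V\approx K^2/12$.

### 4.2 Partial Noise Cancellation

All three alternatives belong to the following family.

**Definition 4.1.** A *policy* sets $R_0=0$. At the machine's $j$-th participation it chooses a *reserve* $R_j\in[0,R_{j-1}+1]$ as a function of the schedule so far. We put
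$$\beta_j=\frac1{R_{j-1}+1},\qquad a_j^2=(R_{j-1}+1)^2-R_j^2.$$
The *yield* after $K$ participations is
$$V=\sum_{j=1}^Ka_j^2=\sum_{j=1}^K(2R_{j-1}+1)-R_K^2.\tag{2}$$

Since $R_j\le j$, we have $0\le V\le K^2$. Informally, $R_j$ counts the samples whose privacy budget is still unspent.

The machine keeps the momentum $q_j=(1-\beta_j)q_{j-1}+\beta_jg_j$. If $a_j>0$, it releases
$$\tilde q_j=q_j+y_j,\qquad y_j\sim\mathcal N\Big(0,\frac{B^2}{\rho^2a_j^2}I\Big).\tag{3}$$
Otherwise it is silent. For consecutive releases, this is equivalent to sending
$$\tilde q_j-(1-\beta_j)\tilde q_{j-1}=\beta_jg_j+y_j-(1-\beta_j)y_{j-1}.$$
So the machine cancels a fraction $1-\beta_j$ of its last noise.

### 4.3 Error and Sensitivity Analysis

Write $q_j=\sum_{s\le j}c_{s,j}g_s$. The next two lemmas are proved in Appendix B.

**Lemma 4.2.** For every policy and every $s$, we have $\sum_{j\ge s}a_j^2c_{s,j}^2\le1$.

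**Lemma 4.3.** Fix a schedule with $V>0$. Let the $g_j$ be independent with mean $\mu$ and $\|g_j\|\le B$. Then $\hat\mu=\frac1V\sum_ja_j^2\tilde q_j$ is unbiased, and
$$\mathbb E\|\hat\mu-\mu\|^2\le B^2\Big(\frac\Gamma V+\frac1{\sqrt V}\Big).$$

This is the error bound of a single Gaussian release of $\sqrt V$ samples.

## 5 Partial Cancellation with Random Participation

Algorithm 1 estimates means during a *window* of consecutive rounds. Algorithm 2 calls it on $2J+1$ successive windows, and the middle window contains almost all the samples.

> **Algorithm 1: Partial Cancellation**
>
> **Inputs:** a window, a map $g$ from samples to vectors of norm at most $B$, and policies.
>
> **Machine $i$, at its $j$-th participation in the window:** draw $z$ and set $g_j=g(z)$. Update $q_j$ and choose $R_j$. If $a_j>0$, send $\tilde q_j$ as in (3).
>
> **Server:** for each machine with $V_i>0$, form $\hat\mu_i$ as in Lemma 4.3. Return a weighted sum of the $\hat\mu_i$.

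> **Algorithm 2: Anchored Descent**
>
> Set $\eta=1/(L+\lambda)$ and $x_0=0$.
>
> 1. For $j=0,\dots,J-1$: estimate $\nabla f(x_j)$ by $\hat g_j$ on a short window, with $B=G$. Set $x_{j+1}=x_j-\eta(\hat g_j+\lambda x_j)$.
> 2. Set $\bar x=w_0=x_J$. Estimate $\nabla f(\bar x)$ by $\hat g$ on the main window, with $B=G$.
> 3. For $j=0,\dots,J-1$: estimate $\nabla f(w_j)-\nabla f(\bar x)$ by $\hat s_j$ on a short window, using same-sample gradient differences and $B=L\|w_j-\bar x\|$. Set $w_{j+1}=w_j-\eta(\hat g+\hat s_j+\lambda w_j)$.
>
> **Output:** $w_J$.

The window lengths, policies and server weights for Algorithm 2 are set in Appendix C.5.

### 5.1 Privacy Guarantees

**Theorem 5.1.** If $g$ vanishes on the zero loss, Algorithm 1 is $\rho$-private for all policies. Algorithm 2 is also $\rho$-private.

*Proof.* Condition on the transcript before the window that contains the changed sample. Zeroing $g_s$ shifts the independent Gaussians $\tilde q_j$ by $c_{s,j}g_s$. By Lemma 4.2, the divergence of order $\alpha$ is
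$$\frac{\alpha\rho^2\|g_s\|^2}{2B^2}\sum_ja_j^2c_{s,j}^2\le\frac{\alpha\rho^2}2.$$
(If $B=0$, nothing depends on the sample.) No other window uses this sample, so the rest of the transcript is post-processing. ∎

### 5.2 Optimality Guarantees

Every protocol induces a policy for each machine (proof in Appendix C.1).

**Theorem 5.2.** Let $r\in(0,1)$ satisfy $\Gamma_r:=(1-r^2)\Gamma-1>0$. There is a prior on homogeneous mean-estimation problems with the following property. For every $\rho$-private protocol there are policies, with yields $V_i$, such that on every schedule
$$\mathbb E\|\hat\mu-\mu\|^2\ \ge\ \bigg[\frac1{1-r^2}\sum_{i:\,V_i>0}\Big(\frac{\Gamma_r}{V_i}+\frac1{K_i}\Big)^{-1}+\frac{\pi^2}{r^2}\bigg]^{-1}.$$

*Proof Sketch.* Consider the inverse of the average posterior covariance of one machine's samples. It increases with time, its nontrivial block involves only samples that have arrived, and privacy bounds its diagonal. We define the reserve as the sum of the square roots of the slacks in these diagonal bounds. The triangle inequality then gives the recursion of Definition 4.1, and the van Trees inequality converts yield into error. ∎

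Let $\mathcal E(\omega)$ be a protocol's worst-case mean squared error on schedule $\omega$, over homogeneous mean-estimation problems. The next statement is non-asymptotic (proof in Appendix C.2).

**Corollary 5.3.** Let $0<\delta<1/14$ and $\Gamma\ge1/\delta$. For every $\rho$-private protocol there are policies for which Algorithm 1, with weights $V_i/\sum_{i'}V_{i'}$, has worst-case error at most
$$\frac{\mathcal E(\omega)}{1-14\delta}.$$
This holds simultaneously on all schedules with $\max_iK_i\le\delta\Gamma$ and $\mathcal E(\omega)\le\delta^2$.

In this regime, interaction, non-Gaussian noise and longer memory give no first-order gain.

### 5.3 The Optimal Policy

Fix a machine and a random schedule with $0<\mathbb EK^2<\infty$. Let $v=\sup\mathbb EV$, over all policies. At the $j$-th participation, let $h_j$ be the conditional probability that $K=j$, given the schedule so far. We read $1/0$ as $\infty$. The following is proved in Appendix C.3.

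**Theorem 5.4.**

1. The policy $R_j=j/2$ has $V=(K^2+2K)/4$ on every schedule. Hence $\frac14\mathbb EK^2\le v\le\mathbb EK^2$.
2. If $1/h_j\le1/h_{j-1}+1$ almost surely for $2\le j\le K$, then $R_j=\min\{j,\,1/h_j-1\}$ is optimal.

The first policy has $\beta_j=2/(j+1)$ and does not depend on the horizon. By Lemma 4.3, its error is at most $B^2(4\Gamma/K^2+2/K)$.

Under the second policy, a machine is silent until $j>1/h_j-1$. From then on $1-\beta_{j+1}=1-h_j$: *the fraction of the noise that gets cancelled equals the probability that the machine would return to cancel it.*

An announced schedule has $v=\mathbb EK^2$. We therefore call $\mathbb EK^2/v$ the *price* of not knowing the schedule. It can be computed in the main cases (proof in Appendix C.4).

**Corollary 5.5.**

1. In (D), if $K$ is geometric with integer mean $k\ge2$, the price is exactly $(1+\frac1{k-1})^{k-1}$. This tends to $e$ as $k\to\infty$.
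2. In (D), if $K\le N$ and $\mathbb P(K\ge j)=\frac2{j(j+1)}$ for $j\le N$, the price is at least $4-6/H_N$, where $H_N=\sum_{j\le N}1/j$. So the supremum of the price is exactly 4.
3. In (U), with $p<1$, $k\ge2$ and $\nu=-\ln(1-p)$,
$$\mathbb EK^2-v=\frac{2p}{\nu}\,k\ln k+O(k),$$
with an absolute implied constant. As $p\to0$, the price becomes $1+2\ln k/k+O(1/k)$.

### 5.4 Convergence Guarantees

The price is exactly the factor that multiplies the privacy term of the minimax loss (proof in Appendix C.5).

**Theorem 5.6.** Consider (U) or (D), announced or not. Fix $\kappa$, and let
$$\psi=\frac1n+\frac{\Gamma}{Mv}.$$
Let the parameters vary so that $\Gamma\to\infty$ and $\psi\to0$. In (U), assume also that $T/\log(1/\psi)\to\infty$. Then the minimax excess loss over all $\rho$-private protocols is
$$(1+o(1))\,\frac{G^2}{2\lambda}\,\psi.$$
Algorithm 2 attains this on heterogeneous data. The lower bound already holds for homogeneous linear losses.

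*Proof Sketch.* The lower bound averages Theorem 5.2 over the schedule. For the upper bound, the short windows have squared error $O(\psi^{3/4})$ and use a vanishing share of the samples. The errors of phases 1 and 3 multiply, because the sensitivity in phase 3 is proportional to the error left by phase 1. Only the error of the main window remains at first order. ∎

## 6 Conclusion

For high-dimensional mean estimation, partial noise cancellation matches every private protocol when privacy noise dominates. The design problem then reduces to a scalar recursion, which gives the exact cost of random participation for smooth, strongly convex optimization.

We have not determined the sharp constant for merely convex objectives. For general schedules with $K_i$ comparable to $d/\rho^2$, a gap remains between the sampling terms $1/\sqrt{V_i}$ and $1/K_i$. Schedules that react to the data or to the transcript are outside our model.

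## Appendix A: Additional Lemmas

**Lemma A.1** (van Trees; Gill & Levit, 1995). Let $\theta\in[-r,r]^d$ have independent coordinates with density $\frac1r\cos^2(\frac{\pi\theta_l}{2r})$. Let the law $p_\theta$ of $\Pi$ be a mixture of finitely many fixed laws, with positive weights that are smooth in $\theta$. Then every estimator satisfies
$$\mathbb E(\hat\theta_l-\theta_l)^2\ge\Big(\mathbb E\big(\partial_l\log p_\theta(\Pi)\big)^2+\pi^2/r^2\Big)^{-1}.$$

**Lemma A.2** (Joag-Dev & Proschan, 1983). The membership indicators of independent uniform subsets of fixed size are negatively associated. That is, nondecreasing functions of disjoint sets of these indicators have nonpositive covariance.

**Lemma A.3.** Let $0=X_0\preceq X_1\preceq\dots\preceq X_K$ be symmetric $K\times K$ matrices with diagonal entries at most 1. Suppose that $X_j$ vanishes outside its leading $j\times j$ block. Then
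$$R_j=\sum_{s\le j}\sqrt{1-(X_j)_{ss}}$$
satisfies $0\le R_j\le R_{j-1}+1$, and its yield is at least $\mathbf 1^\top X_K\mathbf 1$.

*Proof.* Fix $j$ and put $b_s=\sqrt{(X_j-X_{j-1})_{ss}}$. Since $X_j-X_{j-1}\succeq0$,
$$\mathbf 1^\top(X_j-X_{j-1})\mathbf 1\le\Big(\sum_{s\le j}b_s\Big)^2.$$
The planar vector $\big(b_s,\sqrt{1-(X_j)_{ss}}\big)$ has length $\sqrt{1-(X_{j-1})_{ss}}$. Over $s\le j$ these lengths sum to $R_{j-1}+1$, because $(X_{j-1})_{jj}=0$. By the triangle inequality,
$$\Big(\sum_{s\le j}b_s\Big)^2+R_j^2\le(R_{j-1}+1)^2.$$
So $R_j\le R_{j-1}+1$ and $\mathbf 1^\top(X_j-X_{j-1})\mathbf 1\le a_j^2$. Now sum over $j$. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Lemma 4.2

Let $P_{s,j}=\prod_{l=s}^j\beta_lR_l$, with $P_{s,s-1}=1$. Since $1-\beta_l=\beta_lR_{l-1}$,
$$c_{s,j}=\beta_s\prod_{l=s+1}^j(1-\beta_l)=\beta_jP_{s,j-1}.$$
Also $a_j^2\beta_j^2=1-\beta_j^2R_j^2$. Hence $a_j^2c_{s,j}^2=P_{s,j-1}^2-P_{s,j}^2$, and the sum over $j\ge s$ telescopes to at most 1. ∎

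### B.2 Proof of Lemma 4.3

Since $\beta_1=1$, each $q_j$ is a convex combination of $g_1,\dots,g_j$. So the weights $\alpha_s=\frac1V\sum_ja_j^2c_{s,j}$ of the $g_s$ in $\hat\mu$ are nonnegative and sum to 1. This proves unbiasedness.

By Cauchy–Schwarz and Lemma 4.2, $\alpha_s\le1/\sqrt V$. The sampling error is therefore at most $B^2\sum_s\alpha_s^2\le B^2/\sqrt V$. The independent noise contributes $V^{-2}\sum_ja_j^2\,dB^2/\rho^2=B^2\Gamma/V$. ∎

## Appendix C: Proofs of Section 5

### C.1 Proof of Theorem 5.2

**Setup.** Draw $\theta$ as in Lemma A.1. Every sample is $z=u/\sqrt d$, where $u\in\{\pm1\}^d$ has independent coordinates with means $\theta_l$. Thus $\mu=\theta/\sqrt d$. Fix a schedule.

For the $s$-th sample of machine $i$, let $\zeta_{i,s}$ be the vector with coordinates $(u_l-\theta_l)/\sqrt{1-\theta_l^2}$. For random vectors we use the inner product $(Y,Y')=\frac1d\mathbb E\langle Y,Y'\rangle$ and its norm $|Y|$. The expectation includes $\theta$. The $\zeta_{i,s}$ are orthonormal.

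**Step 1: Conditional independence.** Call a machine's samples and coins its input. Given $\theta$, the inputs are independent. A message of machine $i$ is a function of the earlier transcript and of its own input. Conditioning on this message therefore preserves independence and changes only the law of that input. By induction, the inputs are independent given $\theta$ and any prefix of $\Pi$, and the conditional law of a machine's input changes only when it speaks. This is the usual rectangle property of communication protocols.

**Step 2: One sample.** Fix $i$ and drop it from the notation. Let $\mathcal H_s$ be generated by $\theta$, $\Pi$, and all samples of all machines except the $s$-th sample $u$ of machine $i$. We claim that
$$\big|\mathbb E[\zeta_s\mid\mathcal H_s]\big|^2\le\gamma:=\frac1{(1-r^2)\Gamma}.\tag{4}$$

Condition on $\theta$ and the other samples. The mutual information between $u$ and $\Pi$ is at most the average KL divergence of the law of $\Pi$ given $u$ from any fixed law (cf. Cuff & Yu, 2016). Take the law obtained by zeroing this sample. Privacy then bounds the information by $\rho^2/2$.

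The coordinates of $u$ are independent, so the informations between the $u_l$ and $\Pi$ also sum to at most $\rho^2/2$. By Pinsker's inequality, the KL divergence between two laws on $\{\pm1\}$ is at least half the squared difference of their means. Hence
$$\mathbb E\big\|\mathbb E[u\mid\mathcal H_s]-\theta\big\|^2\le\rho^2.\tag{5}$$
Dividing by $d(1-r^2)$ gives (4).

**Step 3: Extracting a policy.** Let $\mathcal F_0=\sigma(\theta)$. Let $\mathcal F_j$ be generated by $\theta$ and the transcript through the round of the $j$-th participation. Put $\bar\zeta_{s,j}=\mathbb E[\zeta_s\mid\mathcal F_j]$, and let $C_j$ be the Gram matrix of the residuals $(\zeta_s-\bar\zeta_{s,j})_{s\le K}$.

For $c\in\mathbb R^K$, the number $c^\top C_jc$ is the squared distance from $\sum_sc_s\zeta_s$ to the space of $\mathcal F_j$-measurable vectors. So $I=C_0\succeq C_1\succeq\dots\succeq C_K$.

Moreover, $I-C_j$ is the Gram matrix of the $\bar\zeta_{s,j}$. For $s>j$ we have $\bar\zeta_{s,j}=0$, since that sample has not been drawn yet. Thus $I-C_j$ vanishes outside its leading $j\times j$ block. This block depends only on the schedule through the $j$-th participation.

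Let $\xi_s=\zeta_s-\mathbb E[\zeta_s\mid\mathcal H_s]$. By (4), $|\xi_s|^2\ge1-\gamma>0$. The vector $\xi_s$ is orthogonal to every $\mathcal H_s$-measurable vector. These include $\zeta_{s'}$ for $s'\ne s$, and all the $\bar\zeta_{s',K}$. Therefore
$$\Big(\sum_{s'}c_{s'}(\zeta_{s'}-\bar\zeta_{s',K}),\ \xi_s\Big)=c_s|\xi_s|^2.$$
By Cauchy–Schwarz, $c^\top C_Kc\ge(1-\gamma)c_s^2$ for all $c$ and $s$. So $C_K$ is invertible. Taking $c$ to be the $s$-th column of $C_K^{-1}$ gives
$$(C_K^{-1})_{ss}\le\frac1{1-\gamma}=1+\frac1{\Gamma_r}.$$

The matrices $X_j=\Gamma_r(C_j^{-1}-I)$ now satisfy the hypotheses of Lemma A.3. The resulting $R_j$ depends only on the schedule so far, so the construction defines one policy for all schedules. Its yield satisfies
$$\mathbf 1^\top C_K^{-1}\mathbf 1\le K+V/\Gamma_r.$$

**Step 4: Fisher information.** Let $S_i=\mathbb E[\sum_s\zeta_{i,s}\mid\theta,\Pi]$. By Step 1, $S_i=\sum_s\bar\zeta_{s,K}$. By Cauchy–Schwarz, $(\mathbf 1^\top C_K\mathbf 1)(\mathbf 1^\top C_K^{-1}\mathbf 1)\ge K^2$. Hence
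$$|S_i|^2=K-\mathbf 1^\top C_K\mathbf 1\le K-\frac{K^2}{K+V/\Gamma_r}=\Big(\frac{\Gamma_r}V+\frac1K\Big)^{-1},$$
where the right side is read as 0 if $V=0$.

For $i\ne i'$, conditional independence gives $(S_i,S_{i'})=(\sum_s\zeta_{i,s},\sum_s\zeta_{i',s})=0$.

The score of the transcript is the conditional expectation of the score of the samples:
$$\partial_l\log p_\theta(\Pi)=\frac{(\sum_iS_i)_l}{\sqrt{1-\theta_l^2}}.$$
Its second moment, averaged over $l$, is thus at most $\sum_i|S_i|^2/(1-r^2)$. Finally, $\|\hat\mu-\mu\|^2=\frac1d\sum_l(\sqrt d\,\hat\mu_l-\theta_l)^2$. Lemma A.1 and Jensen's inequality over $l$ finish the proof. ∎

### C.2 Proof of Corollary 5.3

Apply Theorem 5.2 with $r^2=\delta$, so that $\Gamma_r\ge(1-2\delta)\Gamma$. If $\mathcal E=\mathcal E(\omega)\le\delta^2$, then $\pi^2/r^2\le\pi^2\delta/\mathcal E$. Worst-case error is at least Bayes error, so
$$\frac{\sum_iV_i}\Gamma\ge\frac{(1-\delta)(1-2\delta)(1-\pi^2\delta)}{\mathcal E}\ge\frac{1-13\delta}{\mathcal E}.$$
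By Lemma 4.3 and $\sqrt{V_i}\le K_i\le\delta\Gamma$, Algorithm 1 has error at most
$$\frac{\sum_i(\Gamma V_i+V_i^{3/2})}{(\sum_iV_i)^2}\le\frac{(1+\delta)\Gamma}{\sum_iV_i}\le\frac{\mathcal E}{1-14\delta}.\qquad∎$$

### C.3 Proof of Theorem 5.4

For $R_j=j/2$ we have $a_j^2=(2j+1)/4$, which sums to $(K^2+2K)/4$.

For part 2, rewrite (2) as
$$V=K+\sum_{j\le K}\big(2R_j\,\mathbb I\{K>j\}-R_j^2\,\mathbb I\{K=j\}\big).$$
Condition the $j$-th term on the schedule through the $j$-th participation. The sums are integrable since $R_j\le j$ and $\mathbb EK^2<\infty$. This gives
$$\mathbb EV=\mathbb EK+\mathbb E\sum_{j\le K}\big(2(1-h_j)R_j-h_jR_j^2\big).\tag{6}$$
Over $R_j\in[0,j]$, the $j$-th term is maximized by $\min\{j,1/h_j-1\}$. By hypothesis, these maximizers satisfy $R_j\le\min\{j,1/h_{j-1}\}=R_{j-1}+1$ for $j\ge2$. So they form a policy. ∎

### C.4 Proof of Corollary 5.5

The hypothesis of Theorem 5.4(2) holds in all three cases.

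**Part 1.** Here $h_j=1/k$, so $R_j=\min\{j,k-1\}$. Thus $a_j^2=0$ for $j<k$, and $a_j^2=2k-1$ for $j\ge k$. Therefore
$$v=(2k-1)\sum_{j\ge k}(1-1/k)^{j-1}=(2k^2-k)(1-1/k)^{k-1}.$$
The claim follows from $\mathbb EK^2=2k^2-k$.

**Part 2.** Here $h_j=2/(j+2)$ for $j<N$, and $h_N=1$. So $R_j=j/2$ for $j<N$, and $R_N=0$. By (6),
$$v=\sum_{j\le N}\mathbb P(K\ge j)+\sum_{j<N}\frac j2\,\mathbb P(K\ge j+1)=\sum_{j\le N}\frac{j+1}2\,\mathbb P(K\ge j)=H_N.$$
Also $\mathbb EK^2=\sum_j(2j-1)\mathbb P(K\ge j)=4H_N-3\,\mathbb EK$, and $\mathbb EK<2$.

**Part 3.** Given a participation in round $T-l$, its index is distributed as $N_l=1+\mathrm{Bin}(T-l-1,p)$, and it is the last with probability $e^{-\nu l}$. Its reserve is $\min\{N_l,\tau_l\}$, where $\tau_l=e^{\nu l}-1$. By (2),
$$K^2-V=2\sum_{j\le K}(j-R_j)-2(K-R_K)+R_K^2.$$
Taking expectations,
$$\mathbb EK^2-v=2p\sum_l\mathbb E(N_l-\tau_l)_++p\sum_le^{-\nu l}\,\mathbb E\min\{N_l,\tau_l\}^2+O(k).$$

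Let $l_0=(\ln k)/\nu<T$. We have $\mathbb EN_l^2=O(k^2)$, and summing geometric series gives
$$p\sum_{l\le l_0}e^{\nu l}\le k,\qquad p\sum_{l>l_0}e^{-\nu l}\le\frac1k.$$
So the second term is $O(k)$.

In the first term, the indices $l>l_0$ contribute $O(k)$, because $(N_l-\tau_l)_+\le N_l^2/(4\tau_l)\le N_l^2e^{-\nu l}$. For $l\le l_0$, replacing $(N_l-\tau_l)_+$ by $N_l$ changes the total by $O(k)$. For these $l$ we also have $\mathbb EN_l=k+O(\ln k)$. The first term is therefore $2pl_0k+O(k)$. ∎

### C.5 Proof of Theorem 5.6

**Lower bound.** Average Theorem 5.2 over the schedule. The map $x\mapsto1/x$ is convex, and $(V,K)\mapsto(\Gamma_r/V+1/K)^{-1}$ is concave and nondecreasing. Since $\mathbb EV_i\le v$,
$$\mathbb E\|\hat\mu-\mu\|^2\ge\bigg[\frac M{1-r^2}\Big(\frac{\Gamma_r}v+\frac1k\Big)^{-1}+\frac{\pi^2}{r^2}\bigg]^{-1}.$$
With $r=\psi^{1/4}$ this is $(1-o(1))\psi$. Now apply (1).

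**Upper bound.** Say that a window has *accuracy* $\varepsilon$ if, conditionally on the past, its estimate has mean squared error at most $\varepsilon^2B^2$.

**Lemma C.1.** Let the main window have accuracy $\varepsilon_1$ and the short windows accuracy $\varepsilon_0$. Suppose that $\varepsilon_1\le\varepsilon_0\le1/(2\kappa)$ and $J=\lceil\kappa\ln(1/\varepsilon_0)\rceil$. Then
$$\mathbb EF(w_J)-\min F\le\frac{G^2}{2\lambda}\big(\varepsilon_1+9\kappa^2\varepsilon_0^2\big)^2.$$

*Proof.* Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The map $x\mapsto x-\eta\nabla F(x)$ is $(1-1/\kappa)$-Lipschitz, and $(1-1/\kappa)^J\le\varepsilon_0$. The minimizer $x^*$ has norm at most $G/\lambda$. In phase 1,
$$\|x_{j+1}-x^*\|_{L^2}\le(1-1/\kappa)\|x_j-x^*\|_{L^2}+\eta G\varepsilon_0.$$
Hence $\|\bar x-x^*\|_{L^2}\le2G\varepsilon_0/\lambda$.

Let $\Delta=\hat g-\nabla f(\bar x)$, and let $\tilde x$ solve $\nabla F(\tilde x)=-\Delta$. Then $\|\Delta\|_{L^2}\le G\varepsilon_1$ and $\|\tilde x-x^*\|\le\|\Delta\|/\lambda$. Put $b_j=\|w_j-\tilde x\|_{L^2}$, so that $b_0\le3G\varepsilon_0/\lambda$.

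Phase 3 is inexact gradient descent on $F+\langle\Delta,\cdot\rangle$. Its gradient error has $L^2$ norm at most $\varepsilon_0L\|w_j-\bar x\|_{L^2}\le\varepsilon_0L(b_j+b_0)$. Since $\eta L\le1$,
$$b_{j+1}\le(1-1/\kappa)b_j+\varepsilon_0(b_j+b_0).$$
As $2\varepsilon_0\le1/\kappa$, induction gives $b_j\le b_0$. Then $b_J\le(1+2\kappa)\varepsilon_0b_0\le9\kappa G\varepsilon_0^2/\lambda$.

By smoothness, $\|\nabla F(w_J)\|_{L^2}\le G\varepsilon_1+\kappa\lambda b_J$. The claim follows from $F-\min F\le\|\nabla F\|^2/(2\lambda)$. ∎

It remains to construct windows with
$$\varepsilon_0^2=C\psi^{3/4},\qquad\varepsilon_1^2=(1+o(1))\psi,\tag{7}$$
for some constant $C$. Then $J=O(\log(1/\psi))$ and $\varepsilon_0^2=o(\varepsilon_1)$, so Lemma C.1 proves the theorem.

**Windows in (D).** Without announcement, the history before a machine arrives is independent of its lifetime. So a deterministic sequence $(R_j)$ achieves $\mathbb EV\ge(1-o(1))v$. With announcement, use the policy with $V=K^2$.

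On a window of $M'$ machines, return $\sum_iV_i\hat\mu_i/(M'\,\mathbb EV)$. This estimate is unbiased and its summands are i.i.d. By Lemma 4.3, its squared accuracy is at most
$$\frac{\mathbb E[\Gamma V+V^{3/2}+V^2]}{M'(\mathbb EV)^2}\le\frac{\Gamma\,\mathbb EV+2\,\mathbb EK^4}{M'(\mathbb EV)^2}=(1+o(1))\frac\Gamma{M'v}.$$
Give each short window $\lceil\psi^{1/8}M\rceil$ machines. Since $M\ge1/(k\psi)$, the main window keeps $(1-o(1))M$ machines. This proves (7).

**Windows in (U).** Disjoint windows have independent schedules. Let all machines use the same policy, and suppose that its yield is nondecreasing in the machine's participation indicators. For a nondecreasing $\phi$ with $\phi(0)=0$, return $\sum_i\phi(V_i)\hat\mu_i/(M\,\mathbb E\phi(V))$. We claim that its squared accuracy is at most
$$\frac{\mathbb E\big[\phi(V)^2(\Gamma/V+V^{-1/2});\,V>0\big]+2\operatorname{Var}\phi(V)}{M\,(\mathbb E\phi(V))^2}.\tag{8}$$

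The first term bounds the variance given the schedule, by Lemma 4.3. If $\mu_i$ is the mean on machine $i$, the remaining error is
$$\frac{\sum_i\big(\phi(V_i)-\mathbb E\phi(V)\big)\mu_i}{M\,\mathbb E\phi(V)}.$$
By Lemma A.2, the covariance matrix of the $\phi(V_i)$ has nonpositive off-diagonal entries. By exchangeability its row sums are equal, and so they are nonnegative. Its operator norm is therefore at most $2\operatorname{Var}\phi(V)$. Since $\|\mu_i\|\le B$, this proves (8).

One admissible policy releases only once, at the $b$-th participation, with $R_b=0$. It has $V=b^2\,\mathbb I\{K\ge b\}$. With $\phi=\mathbb I\{V>0\}$ and $\chi=\mathbb P(K\ge b)$, the bound (8) becomes
$$\frac1{M\chi}\Big(\frac\Gamma{b^2}+\frac1b+2(1-\chi)\Big).\tag{9}$$

*Short windows.* Use $T_0=\lceil\psi^{1/8}T\rceil$ rounds, and set $k_0=pT_0$ and $b=\lceil k_0/2\rceil$. If $k_0\le2$, then $b=1$ and $\chi\ge1-e^{-k_0}\ge k_0/3$. Otherwise a Chernoff bound gives $1-\chi\le e^{-k_0/8}$. In both cases (9) is
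$$O\Big(\frac\Gamma{M(k_0+k_0^2)}+\frac1{Mk_0}\Big)=O(\psi^{3/4}),$$
because $k_0\ge\psi^{1/8}k$ and $v\le k+k^2$.

The short windows take a fraction $\delta=2JT_0/T\to0$ of the rounds. In the main window, the mean participation count is $k'=(1-\delta)k$. By passing to subsequences, we may assume that either $k\to\infty$ or $k$ is bounded.

*Main window, $k\to\infty$.* Take $b=\lceil k'-k'^{2/3}\rceil$. Then $1-\chi\le\exp(-k'^{1/3}/2)=o(1/k)$. So (9) equals $(1+o(1))\big(\Gamma/(Mk^2)+1/n\big)$. Since $v\le k+k^2$, this is at most $(1+o(1))\psi$.

*Main window, $k$ bounded.* Use the optimal policy for this window, with expected yield $v'$, and take $\phi(V)=V$. We need two facts.

First, the yield is monotone. With announcement this is clear, since $V=K^2$. Otherwise $R_j=\min\{j,\tau\}$, where the threshold $\tau$ depends only on the round and is nonincreasing in time. A participation added after the last one adds a term $a_{K+1}^2\ge0$. A participation added earlier does not lower any existing reserve. By (2), it can then lower $V$ only by raising the final reserve. That requires $K$ to be below the final threshold. In that case all $R_j=j$, and $V$ was already 0.

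Second, $v'\ge(1-8\delta)v$. To see this, compare the optimal policy for all $T$ rounds with the optimal policy for the last $(1-\delta)T$ rounds, whose expected yield is also $v'$. Let $A$ and $A'$ count the participations before and during these last rounds. At each common participation, the first policy's reserve exceeds the second's by an amount in $[0,A]$. By (2), the first yield exceeds the second by at most $A^2+2AA'$. The same bound holds with announcement. Since $A$ and $A'$ are independent binomials,
$$v-v'\le\delta k+2\delta k^2\le8\delta v,$$
where the last step uses $v\ge(k^2+2k)/4$ from Theorem 5.4.

Now (8) is at most
$$\frac{\Gamma}{Mv'}+\frac{3\,\mathbb EK^4}{Mv'^2}.$$
For bounded $k$ we have $\mathbb EK^4=O(k)=O(v')$. Since $\Gamma\to\infty$, the bound is $(1+o(1))\Gamma/(Mv)$. This proves (7). ∎

## Appendix D: Replacement Adjacency

Suppose that neighbors may differ by an arbitrary replacement, and put $\Gamma=4d/\rho^2$. Doubling the standard deviation in (3) preserves privacy. All upper bounds then hold with this value of $\Gamma$.

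The lower bound used privacy only in (5). We show that for $\rho\le1/8$, the right side of (5) improves to
$$(1+r)^2\rho^2/4+O(\rho^3).\tag{10}$$
Theorem 5.2 then holds with $\Gamma_r=(1-O(r+\rho))\Gamma-1$. So Theorem 5.6 holds under the additional assumption $\rho\to0$.

*Proof of (10).* Condition on $\theta$ and the other samples. Let $P_u$ be the law of $\Pi$ given $u$. Put $W=\mathbb E[u\mid\Pi]-\theta$ and $\Phi=\mathbb E\|W\|^2$.

Construct an exchangeable pair $(u,u')$, independently across coordinates. With probability $|\theta_l|$, set $u_l=u'_l=\operatorname{sign}\theta_l$. Otherwise let $u_l=-u'_l$ be a uniform sign. Then $D=(u-u')/2$ has independent symmetric coordinates in $[-1,1]$, and
$$\mathbb E[D_l\mid u]=\frac{u_l-\theta_l}{1+|\theta_l|}.$$
With $\Pi\sim P_u$ and $Z=\langle D,W\rangle$, this gives $\mathbb EZ\ge\Phi/(1+r)$.

Exchanging $u$ and $u'$ negates $D$. So $\mathbb EZ=\frac12\mathbb E\int Z\,(dP_u-dP_{u'})$, and Cauchy–Schwarz gives
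$$(\mathbb EZ)^2\le\mathbb EZ^2\cdot\mathbb E\int\frac{(dP_u-dP_{u'})^2}{2(dP_u+dP_{u'})}\le\frac{\rho^2}4\,\mathbb EZ^2.$$
The last step uses $\frac{(x-y)^2}{x+y}\le\frac12(x-y)\ln\frac xy$ and the KL bound in both directions.

Let $\mathbb E'$ be the expectation under which $\Pi$ has its marginal law and is independent of $(u,u')$. Let $\Lambda$ be the density of $P_u$ with respect to that marginal. By convexity and privacy,
$$\mathbb E'\Lambda^\alpha\le e^{\alpha(\alpha-1)\rho^2/2}\qquad\text{for }\alpha>1\text{ and for }\alpha<0.$$
Taking $\alpha=\pm1/\rho$ gives $\mathbb E'e^{|\ln\Lambda|/\rho}\le2e$. Since $(e^x-1)^4\le x^4e^{4|x|}=O(\rho^4)\,e^{|x|/\rho}$, we get $\mathbb E'(\Lambda-1)^4=O(\rho^4)$.

Next, $W=\mathbb E'[(u-\theta)(\Lambda-1)\mid\Pi]$. Bessel's inequality gives $\|W\|^2\le\mathbb E'[(\Lambda-1)^2\mid\Pi]$, so $\mathbb E\|W\|^4=O(\rho^4)$. By the properties of $D$, we have $\mathbb E'Z^2\le\Phi$ and $\mathbb E'Z^4\le3\,\mathbb E\|W\|^4$. Cauchy–Schwarz now gives
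$$\mathbb EZ^2=\mathbb E'Z^2+\mathbb E'[(\Lambda-1)Z^2]\le\Phi+O(\rho^3).$$
Altogether $\Phi^2\le(1+r)^2\frac{\rho^2}4\big(\Phi+O(\rho^3)\big)$, which bounds $\Phi$ by (10). ∎
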